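# The Deployment Complexity of Adaptive Submodular Policy Optimization under Coverage and Realizability

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive submodularity, policy optimization, deployment complexity, coverage

## Summary

We determine how many rounds of data collection are needed to learn an adaptive submodular policy. We assume a known monotone reward, a function class that contains the expected gains, and a history-independent reference distribution that covers the comparator policy with coefficient $C$. For long horizons, the answer is of order $\log C/\log\log C$, and it does not grow with the horizon.

## Contribution(s)

1. Under these assumptions, we learn a policy with the greedy $1-1/e$ guarantee, up to an additive $O(\varepsilon)$, in $O(\varepsilon^{-1}\log C/\log\log C)$ rounds (Theorem 3).
   **Context:** Earlier analysis of adaptive submodular policy optimization assumes exact optimization with known gains.
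2. For long horizons and comparators of value at least $1/2$, we find the best worst-case value after $R\le\log C$ rounds, up to absolute constants (Theorems 4 and 5).
   **Context:** Linear MDPs need a number of rounds nearly linear in the horizon (Huang et al., 2022).
3. At constant accuracy, our number of episodes is optimal up to powers of $\log C$ (Theorem 6). Coverage by a history-dependent reference can require $\Omega(C)$ rounds (Theorem 7).
   **Context:** None.

## Abstract

We study the learning of $n$-step policies for adaptive submodular maximization with unknown, arbitrarily correlated observations. The reward is known, monotone and in $[0,1]$. A finite class $\mathcal G$ contains the expected gains, and a history-independent reference distribution covers a comparator of value $V^*$ with coefficient $C$. For $n\ge2\varepsilon^{-3}\log C$, we reach value $(1-1/e)V^*-O(\varepsilon)$ with $O(\varepsilon^{-1}\log C/\log\log C)$ rounds of data collection and $C\log|\mathcal G|\cdot\mathrm{poly}(\log C,1/\varepsilon)$ episodes. We also characterize what fewer rounds can achieve. For long horizons, $V^*\ge1/2$ and polynomially many episodes, the best worst-case value after $R\le\log C$ rounds is $\Theta(\min\{1,RC^{-1/(R+1)}\})$. Thus one offline dataset yields $\Theta(1/\sqrt C)$, and the threshold for constant value is $(1+o(1))\log C/\log\log C$ rounds.

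## 1 Introduction

An agent that questions a user learns less from a given question as the conversation goes on. *Adaptive submodularity* formalizes this, and it implies that the greedy policy earns a $1-1/e$ fraction of the optimum (Golovin & Krause, 2011). Running that policy requires the expected gain of every action after every history.

*Adaptive Submodular Policy Optimization* (Anonymous; ASPO below) proposes to learn the policy instead, by tilting a pre-trained reference policy toward immediate gains. Its analysis assumes known gains and an exact, identifiable maximizer. Under these assumptions, it does not matter which policy generated the training histories. Its language-model experiment trains on one dataset collected by the base model.

With finite data, the source of the histories does matter. An improved policy reaches histories that the reference never visits, and fitted gains can be wrong there. The learner must then deploy its policy and collect more data, which is costly when the environment is a population of users. Even in linear MDPs, the number of deployments must be nearly linear in the horizon (Huang et al., 2022).

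We show that adaptive submodular problems need far fewer, for two reasons. First, gains only decrease, so a softmax policy at an earlier history dominates the same policy at any later history, up to the ratio of their normalizers. Second, deleting steps from an episode leaves a valid episode. Rejection sampling therefore turns episodes of a stale policy into exact on-policy episodes of a policy that has never been deployed. Each deployment either supports many further steps of training or sharply reduces the normalizer, and neither can happen often.

Under the assumptions of Section 2, and for long enough horizons, we make the following contributions:

1. We give an algorithm that approaches the greedy guarantee. Its numbers of rounds and episodes depend on the horizon and the action space only through the coverage coefficient and the size of the function class.
2. We prove matching upper and lower bounds on the trade-off among rounds, episode length, coverage and value, for comparators of value at least $1/2$.
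3. We show that the number of episodes is nearly optimal at constant accuracy, and that history-independent coverage cannot be relaxed to per-history coverage.

## 2 Background

For a measure $q$ and a function $f$ on a finite action set $\mathcal A$, let $\langle q,f\rangle=\sum_aq(a)f(a)$. Inequalities and minima of functions are pointwise. Logarithms are natural.

### 2.1 Adaptive Submodularity

We use the model of Golovin & Krause (2011), with contexts. Each episode independently draws a context $x$ and a hidden *realization* $\phi$ from an unknown discrete distribution. The agent sees $x$, and action $a$ reveals $\phi(a)$. Observations can be arbitrarily correlated, but taking one action does not change the observation of another. A *history* $h$ is a set of pairs $(a,\phi(a))$, so repeating an action changes nothing. Everything below may depend on $x$, which we omit from the notation.

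The *reward* $r(h)\in[0,1]$ is nondecreasing in $h$, and $r(\emptyset)=0$. The *expected gain* is
$$\Delta(a\mid h)=\mathbb E\big[r(h\cup\{(a,\phi(a))\})-r(h)\ \big|\ \phi\text{ agrees with }h\big].$$
We assume *adaptive submodularity*: $\Delta(\cdot\mid h')\le\Delta(\cdot\mid h)$ whenever $h\subseteq h'$. These conditions concern only histories of positive probability. A policy $\pi$ takes at most $n$ actions, and $V(\pi)$ is its expected final reward.

### 2.2 Learning with Few Deployments

The learner knows $r$. In a question-answering game, for example, it can count the candidates that a transcript eliminates. It does not know $\Delta$, which depends on how users answer. We make two assumptions.

**Realizability.** The learner has a finite class $\mathcal G$ of $[0,1]$-valued functions with $\Delta\in\mathcal G$ and $|\mathcal G|\ge2$.

**Coverage.** The learner has a *reference distribution* $\mu$ on $\mathcal A$, which may depend on $x$ but not on $h$. For a known $C\ge3$, the comparator policy $\pi^*$ satisfies
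$$\mathbb P(\pi^*\text{ takes }a\mid x,\phi)\le Cn\,\mu(a)\quad\text{for all }a.\tag{1}$$
We write $V^*=V(\pi^*)$.

Condition (1) holds if $\pi^*(\cdot\mid h)\le C\mu$ at every history, so $C$ is a per-step quantity. Likelihood ratios of whole trajectories can be as large as $C^n$. If $\mu$ is uniform and $C\ge|\mathcal A|/n$, then (1) holds for every policy, including the optimal one. A pre-trained model that proposes actions from the prompt $x$ can make $C$ much smaller.

**Protocol.** Learning takes $R$ *rounds*. In each round, the learner commits to a list of policies, runs each for one episode, and then receives the transcripts. These policies may be adaptive and may take any actions. There are at most $T$ episodes in total, each with at most $m\ge n$ actions. Unless stated otherwise, $m=n$. The learner outputs an $n$-step policy $\hat\pi$, and $\mathbb EV(\hat\pi)$ averages over training.

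## 3 Algorithm

### 3.1 Shrinking Rules

Our policy maintains a *score* $u:\mathcal A\to[0,n]$, which estimates $n\Delta(\cdot\mid h)$ and only decreases. A *shrinking rule* assigns to each score a distribution $q_u$ and a *level* $Z_u>0$ such that, for a fixed $\xi\in(0,1]$,
$$q_u\ge\xi\mu,\qquad\text{and}\qquad u'\le u\ \Longrightarrow\ Z_{u'}q_{u'}\le Z_uq_u.\tag{2}$$
Summing over actions gives $Z_{u'}\le Z_u$.

Our main rule is the KL-regularized greedy policy of ASPO, with clipped scores and a capped density. Let $\lambda=\varepsilon^{-1}\log C$ and
$$p_u(a)=\mu(a)\min\big\{C,\ e^{\lambda(\min\{u(a),1\}-z_u)}\big\},\qquad q_u=(1-\varepsilon)p_u+\varepsilon\mu,\qquad Z_u=e^{\lambda z_u},\tag{3}$$
where $z_u\in[0,1]$ normalizes $p_u$. Lemma 9 shows that this is a shrinking rule.

### 3.2 The Policy

The policy plays at most $W$ *windows* of $s$ actions each, where $Ws\le n$. It updates its score after each window. The windows are grouped into $R$ *blocks*, one per round of training, and the block boundaries vary across episodes. If window $w$ falls in block $k$, the update uses a model $g_{k,w}\in\mathcal G$.

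**Algorithm 1** (policy, with parameters $R,W,s,\ell$)

1. Set $u\equiv n$ and $w=0$.
2. For each block $k=1,\dots,R$:
   - Set $\nu_k=q_u$, $Z^\circ=Z_u$ and $\mathrm{load}=0$.
   - While $w<W$ and $\mathrm{load}+sZ^\circ/Z_u\le\ell/2$:
     - Increase load by $sZ^\circ/Z_u$ and $w$ by $1$.
     - Take $s$ independent actions from $q_u$. Let $h_{w,i}$ be the history just before the $i$-th of them.
     - Set $u\leftarrow\min\{u,\ \frac ns\sum_{i=1}^sg_{k,w}(\cdot\mid h_{w,i})\}$.

The load is the expected number of samples from $\nu_k$ needed to simulate the block by rejection sampling.

### 3.3 Training by Replay

**Algorithm 2** (training, with batch size $N$). In round $k=1,\dots,R$:

1. **Deploy** the policy that runs blocks $1,\dots,k-1$ and then takes $\ell$ independent actions from $\nu_k$. Call these actions *proposals*. Collect $W$ batches of $N$ episodes.
2. For $w=1,\dots,W$:
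   - **Replay** block $k$ on each episode of batch $w$, up to the last action of window $w$. When Algorithm 1 asks for an action from $q_u$, read new proposals until one is accepted. Accept $a$ with probability $Z_uq_u(a)/(Z^\circ\nu_k(a))$, which is at most $1$ by (2). Only accepted proposals and their logged observations enter the replayed history. Stop if the block ends or the proposals run out.
   - **Record** $(x,h,a,Y)$ for each action $a$ accepted in window $w$, where $h$ is the replayed history and $Y=r(h\cup\{(a,\phi(a))\})-r(h)$.
   - **Fit** $g_{k,w}$ by minimizing $\sum\big[g(a\mid h)-Y\log g(a\mid h)\big]$ over $g\in\mathcal G$. The sum is over the records, and $0\log0=0$.

Training uses $T=RWN$ episodes of length at most $Ws+\ell$, and it solves $RW$ regression problems. We measure data and do not count the cost of computing sums over $\mathcal A$.

## 4 Analysis

Let $u_w$ be the score after window $w$, with distribution $q_w$ and level $Z_w$. The score estimates
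$$\gamma_w=\frac ns\sum_{i=1}^s\Delta(\cdot\mid h_{w,i}),\qquad\gamma_0\equiv n.$$
The following two lemmas hold for every shrinking rule. All proofs are in Appendix A.

**Lemma 1** (Progress). *Let $R\le W$. If Algorithm 1 ends after $w<W$ windows, then $Z_w/Z_0<\big(4Ws/(R\ell)\big)^R$.*

**Lemma 2** (Estimation). *Run the trained Algorithm 1 on a fresh episode. There is a random function $\eta$ on $\mathcal A$ such that $(\sqrt{u_w}-\sqrt{\gamma_w})^2\le\eta$ for $w=0$ and every window $w$ played. For all $K\ge1$,*
$$\mathbb E\min\{1,K\langle\mu,\eta\rangle\}\le16K\cdot\frac n{\xi s}\cdot\frac{RW\log|\mathcal G|}N.$$

The horizon enters this bound only through the ratio $n/s$.

### 4.1 The Greedy Guarantee in Few Rounds

**Theorem 3.** *Under the assumptions of Section 2, let $0<\varepsilon\le1/20$ and $n\ge2\varepsilon^{-3}\log C$. With rule (3), suitable parameters and episodes of length at most $n$, Algorithm 2 achieves*
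$$\mathbb EV(\hat\pi)\ge(1-1/e)V^*-8\varepsilon$$
*using*
$$R=O\Big(\frac{\log C}{\varepsilon\log\log C}\Big)\ \text{rounds}\qquad\text{and}\qquad T=O\big(\varepsilon^{-11}C\log^5C\,\log|\mathcal G|\big)\ \text{episodes}.$$
*If $r$ is unknown and the learner only observes its increments along the episodes played, the same value is achieved with $O(\varepsilon^{-2}\log C)$ rounds and $O(\varepsilon^{-13}C\log^5C\log|\mathcal G|)$ episodes.*

*Proof Sketch.* The level stays in $[1,e^\lambda]$, so Lemma 1 forces all windows to be played. Each window uses a distribution that is one window out of date. By (2), the resulting loss is bounded by the decrease in $\log Z$, and these decreases sum to at most $\lambda$. The greedy recursion then applies. □

### 4.2 Any Number of Rounds

For training episodes of length $m\ge n$, define
$$\alpha=\min\Big\{1,\ R\Big(\frac{(m/n)^R}{C}\Big)^{1/(R+1)}\Big\}.\tag{4}$$

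**Theorem 4.** *Under the assumptions of Section 2, let $1\le R\le\log C$, $m\ge n\ge64C$ and $V^*\ge1/2$. There is an $R$-round learner that uses $O(\alpha^{-1}C\log^5C\log|\mathcal G|)$ episodes and achieves $\mathbb EV(\hat\pi)\ge10^{-5}\alpha$.*

*Proof Sketch.* We use a rule that favors actions whose score exceeds a threshold. If many such actions remain at the end, all windows were played and they earned $\Omega(\alpha)$. If few remain, sampling among them earns an $\Omega(\alpha)$ fraction of what they offer the comparator, with no further learning. □

## 5 Lower Bounds

The bounds in this section hold for learners with unlimited computation and full knowledge of $r$. Throughout, $C\ge3$ is an integer.

### 5.1 Rounds

**Theorem 5.** *Let $R\ge1$ and $m\ge n\ge C$. There are $r$, $\mu$ and $\mathcal G$, with $\log|\mathcal G|\le Cn\log(R+2)$, such that the following holds. For every $R$-round learner with $T\le2^{n/\sqrt C}$, some environment satisfies the assumptions of Section 2 with $V^*=1$ and has $\mathbb EV(\hat\pi)\le80\alpha$.*

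*Proof Sketch.* We hide a nested chain of action sets, of which only the innermost can supply the full reward. Secret sharing lets the observations determine the reward while concealing the deeper sets. Each round then uncovers at most one set. □

For fixed $C$ and $R$, the learner of Theorem 4 uses $O(n)$ episodes on this class. The two theorems therefore match for large $n$, and the best worst-case value is $\Theta(\alpha)$. This has three consequences.

- **One dataset.** With $R=1$ and $m=n$, the value is $\Theta(1/\sqrt C)$. ASPO's exact solution does not depend on the history-generating policy, but this property does not carry over to polynomially many samples.
- **A sharp threshold.** Let $m=n$, fix $\delta>0$ and let $C\to\infty$. With $(1-\delta)\log C/\log\log C$ rounds, the value tends to zero. With $(1+\delta)\log C/\log\log C$ rounds, it is at least an absolute constant. In particular, the number of rounds in Theorem 3 for known $r$ has the optimal order at constant $\varepsilon$.
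- **Longer episodes.** One round gives constant value exactly when $m=\Omega(Cn)$.

### 5.2 Episodes

**Theorem 6.** *For all integers $d,n\ge1$, there are $r$, $\mu$ and $\mathcal G$, with $|\mathcal G|=C^d$, such that the following holds. For every learner with $T$ episodes of length $n$ and any number of rounds, some environment satisfies the assumptions of Section 2 with $V^*\ge1-1/e$ and has $\mathbb EV(\hat\pi)\le(1+T/d)/C$.*

For large $C$, constant value therefore requires $\Omega(C\log|\mathcal G|/\log C)$ episodes.

### 5.3 History-Dependent References

A reference policy $\pi_0(\cdot\mid h)$ that follows the conversation may cover good actions at each history even though no fixed distribution does. This weaker property can cost exponentially more rounds.

**Theorem 7.** *Let $n\ge C^2$. There are $r$, $\pi_0$ and $\mathcal G$, with $|\mathcal G|=C^n$, such that the following holds. For every $R$-round learner with $T\le2^{n/C}$ episodes of length $n$, some realizable adaptive submodular environment has optimal value $1$ and $\mathbb EV(\hat\pi)\le8(R+1)/C$. In this environment, $\pi_0(\cdot\mid h)$ gives probability at least $1/C$ to a greedy action at every history.*

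## 6 Related Work

ASPO introduced KL-regularized policy optimization for adaptive submodular rewards, and (3) modifies its closed-form policy. Gabillon et al. (2013) and Hu & Ghuge (2026) prove regret bounds for submodular problems with independent item states. Ross et al. (2013) learn contextual submodular policies without intermediate observations. Our observations may be arbitrarily correlated.

The closest work on rounds is by Esfandiari et al. (2021). With a known model, they approach $1-1/e$ using $O(\log|\mathcal A|\log n)$ batches of observations *within one episode*, and they show that $\Omega(\log|\mathcal A|)$ batches are necessary. We count batches of *episodes* under an unknown model, and one of our rounds can train many adaptive windows. Discarding actions whose gains have fallen is standard in parallel submodular maximization (Balkanski & Singer, 2018; Balkanski et al., 2019). Theorem 5 builds on the hidden-layer method of Balkanski & Singer, who prove an $\Omega(\log|\mathcal A|/\log\log|\mathcal A|)$ bound for value queries. Our learner also knows the reward and adapts within episodes, and our bound is tight for each $R\le\log C$.

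Huang et al. (2022) formalize deployment complexity and nearly determine it for linear MDPs. Huang et al. (2026) obtain coverage-based guarantees for single-step post-training by resetting the reference policy.

Several of our tools are known. Replay by rejection sampling comes from offline bandit evaluation (Li et al., 2011). Freezing earlier stages is forward training (Ross & Bagnell, 2010). Capped exponential weights appear in smooth boosting (Barak et al., 2009). Lemma 2 uses the likelihood argument of Zhang (2006), which Foster et al. (2024) apply to horizon-free imitation learning. The new step is to combine the domination property (2) with replay, which yields Lemma 1 and the rate (4).

## 7 Conclusions

Under realizability and history-independent coverage, the number of deployments needed for adaptive submodular policy optimization is set by the coverage coefficient and does not grow with the horizon.

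Our results have limits. They concern a regression-based learner and do not establish convergence of ASPO's gradient updates. Replay requires that actions do not alter one another's observations. We have not optimized the constants or the powers of $1/\varepsilon$. When $r$ is unknown, our bounds on rounds at constant accuracy differ by a factor of $\log\log C$.

## References

Anonymous. Adaptive submodular policy optimization. Manuscript under double-blind review.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

E. Balkanski, A. Rubinstein, and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.

B. Barak, M. Hardt, and S. Kale. The uniform hardcore lemma via approximate Bregman projections. *SODA*, 2009.

H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. *COLT*, 2021.

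D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

V. Gabillon, B. Kveton, Z. Wen, B. Eriksson, and S. Muthukrishnan. Adaptive submodular maximization in bandit setting. *NeurIPS*, 2013.

D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42:427–486, 2011.

T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, and D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.

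L. Li, W. Chu, J. Langford, and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

S. Ross, J. Zhou, Y. Yue, D. Dey, and J. A. Bagnell. Learning policies for contextual submodular prediction. *ICML*, 2013.

A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5):2180–2210, 2006.

## A Proofs

### A.1 Progress and Estimation

*Proof of Lemma 1.* Since fewer than $W$ windows are played, every block ends by failing the load test. Suppose block $k$ plays $J_k$ windows and its level falls from $Z^\circ$ to $Z'$. Each of its windows adds at most $sZ^\circ/Z'$ to the load. Hence $(J_k+1)sZ^\circ/Z'>\ell/2$, that is, $Z'/Z^\circ<2s(J_k+1)/\ell$. Multiply over $k$ and apply the AM–GM inequality with $\sum_k(J_k+1)\le W+R\le2W$. □

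*Proof of Lemma 2.* Fix $(k,w)$ and condition on all models fitted before $g_{k,w}$. The episodes of batch $w$ in round $k$ are then i.i.d. Write $H_g=(\sqrt g-\sqrt\Delta)^2\le1$. For a run of Algorithm 1, define
$$D(g)=\sum_{i=1}^s\langle q_{w-1},H_g(\cdot\mid h_{w,i})\rangle$$
if window $w$ is played in block $k$, and $D(g)=0$ otherwise. The law of $D(g)$ does not depend on $g_{k,w}$ or on later models.

*Step 1: replay is exact.* Extend the proposals to an infinite i.i.d. sequence. Given the replayed past, each proposal is accepted with probability $Z_u/Z^\circ$. The accepted action has law $q_u$, and the number of proposals read is geometric with mean $Z^\circ/Z_u$. This count, the accepted action and $\phi$ are conditionally independent.

Hence the replayed trajectory has the same law as a run of Algorithm 1. Given that trajectory, the expected number of proposals read is at most the load, which is at most $\ell/2$. By Markov's inequality, the $\ell$ real proposals suffice with conditional probability at least $1/2$. Let $\tilde D(g)$ be the sum defining $D(g)$, restricted to recorded steps, and let $d(g)=\mathbb E\min\{1,\tilde D(g)\}$. Then
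$$\mathbb E\min\{1,D(g)\}\le2d(g).\tag{5}$$

*Step 2: regression.* Whether a step is recorded is determined by the replayed past and the proposal counts, including the count for that step. Given these, $a\sim q_{w-1}$ and $\mathbb E[Y\mid a]=\Delta(a\mid h)$. We do not condition on the observations of rejected proposals.

The excess loss of $g$ on a record is $\Lambda=g-\Delta-Y\log(g/\Delta)$. For $Y\in[0,1]$, convexity gives $(g/\Delta)^{Y/2}\le1+Y(\sqrt{g/\Delta}-1)$. Therefore
$$\mathbb E[e^{-\Lambda/2}\mid a]\le e^{-(g-\Delta)/2}\big(1+\sqrt{g\Delta}-\Delta\big)\le e^{-H_g/2}\le1-H_g/3.$$
If $\Delta=0$, then $Y=0$ and $\Lambda=g=H_g$, so the bound still holds. Averaging over $a$ bounds the conditional mean of $e^{-\Lambda/2}$ by $\exp(-\langle q_{w-1},H_g\rangle/3)$. Iterating over all records of the $N$ episodes gives
$$\mathbb E\exp\Big(-\tfrac12\sum\Lambda+\tfrac13\sum_{j=1}^N\tilde D_j(g)\Big)\le1.$$
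The minimizer $\hat g=g_{k,w}$ has $\sum\Lambda\le0$. Summing over $g\in\mathcal G$ and applying Jensen's inequality gives $\mathbb E\sum_j\tilde D_j(\hat g)\le3\log|\mathcal G|$.

Every $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. The same summation over $\mathcal G$ therefore gives
$$\mathbb E\Big[\tfrac N2d(\hat g)-\sum_j\min\{1,\tilde D_j(\hat g)\}\Big]\le\log|\mathcal G|.$$
Thus $\mathbb Ed(\hat g)\le8\log|\mathcal G|/N$. On the fresh episode, let $D_{\rm tot}$ be the sum of $D(g_{k,w})$ over all pairs $(k,w)$. By (5),
$$\mathbb E\min\{1,D_{\rm tot}\}\le16RW\log|\mathcal G|/N.\tag{6}$$

*Step 3: scores.* Let $\eta=\frac ns\sum_{w,i}H_{g_{k,w}}(\cdot\mid h_{w,i})$, where the sum is over played windows and $k$ is the block of window $w$. By (2), $\langle\mu,\eta\rangle\le\frac n{\xi s}D_{\rm tot}$. The expectation bound follows from (6), because $\min\{1,cy\}\le c\min\{1,y\}$ for $c\ge1$.

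Let $\hat\gamma_w=\frac ns\sum_ig_{k,w}(\cdot\mid h_{w,i})$ and $\hat\gamma_0\equiv n$. The Euclidean triangle inequality gives $|\sqrt{\hat\gamma_w}-\sqrt{\gamma_w}|\le\sqrt\eta$. By construction, $u_w=\min_{j\le w}\hat\gamma_j$. By adaptive submodularity, $\gamma_w=\min_{j\le w}\gamma_j$. Hence $|\sqrt{u_w}-\sqrt{\gamma_w}|\le\sqrt\eta$. □

We use the pointwise bound in the following form. For $0<\delta\le1$,
$$u_w\le(1+\delta)\gamma_w+2\eta/\delta,\qquad\gamma_w\le(1+\delta)u_w+2\eta/\delta.\tag{7}$$

### A.2 Upper Bounds

The next lemma is the argument of Golovin & Krause (2011), combined with (1).

**Lemma 8** (Remaining value). *Suppose a policy has reached history $h$, and let $\mathcal F$ be everything it has seen. Let $h^*$ be the history of a separate run of $\pi^*$ on the same $(x,\phi)$. Define*
$$U=\mathbb E[r(h\cup h^*)-r(h)\mid\mathcal F],\qquad\rho(a)=\tfrac1n\mathbb P(\pi^*\text{ takes }a\mid\mathcal F).$$
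*Then $\rho\le C\mu$, $\sum_a\rho(a)\le1$, $U\le\min\{1,n\langle\rho,\Delta(\cdot\mid h)\rangle\}$ and $V^*\le\mathbb Er(h)+\mathbb EU$.*

*Proof.* The bounds on $\rho$ follow from (1) and the budget of $n$ actions. Append the actions of $\pi^*$ to $h$ one at a time. Given everything both runs have seen, $\phi$ follows its prior conditioned on $x$ and the combined history. So the first use of $a$ by $\pi^*$ has expected gain at most $\Delta(a\mid h)$, and later uses gain nothing. Summing these gains bounds $U$. The last claim follows from $r(h^*)\le r(h\cup h^*)$. □

**Lemma 9** (Capped softmax). *Rule (3) is a shrinking rule with $\xi=\varepsilon$, and $q_u\le C\mu$. For every measure $\rho\le C\mu$ of mass at most $1$,*
$$\langle p_u,u\rangle\ge\min\{1,\langle\rho,u\rangle\}-\varepsilon.$$

*Proof.* As a function of $z$, the mass of $p_u$ is continuous and nonincreasing. It is at least $1$ at $z=0$ and at most $1$ at $z=1$. Where it equals $1$, some action in the support of $\mu$ is uncapped, so it decreases strictly there. Thus $z_u$ exists, is unique, and is nondecreasing in $u$. It follows that $Z_up_u=\mu\min\{Ce^{\lambda z_u},e^{\lambda\min\{u,1\}}\}$ and $Z_u\mu$ are nondecreasing in $u$. This proves (2), and $q_u\le C\mu$ is immediate.

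Write $z=z_u$. Since $C=e^{\lambda\varepsilon}$, we have $\log(p_u/\mu)=\lambda(\min\{u,1,z+\varepsilon\}-z)$. Nonnegativity of $\mathrm{KL}(p_u\|\mu)$ gives
$$\langle p_u,\min\{u,1,z+\varepsilon\}\rangle\ge z.$$
If $z>1-\varepsilon$, this proves the claim. Otherwise, $p_u=C\mu\ge\rho$ wherever $u>z+\varepsilon$, and so
$$\langle p_u,u\rangle\ge z+\langle\rho,(u-z-\varepsilon)_+\rangle\ge\langle\rho,u\rangle-\varepsilon.\qquad\square$$

*Proof of Theorem 3.* Set
$$W=\lceil\lambda/\varepsilon\rceil,\qquad\ell=\lceil\varepsilon n\rceil,\qquad s=\lfloor(n-\ell)/W\rfloor,\qquad N=\lceil128\,\varepsilon^{-3}CRW^2\log|\mathcal G|\rceil,$$
where $R$ is the least positive integer with $R\log(\varepsilon R/4)\ge\lambda$. With $y=\varepsilon R/4$, this condition reads $y\log y\ge\frac14\log C$. This gives the stated orders of $R$ and $T=RWN$. Since $\lambda\ge20$, the integer $W$ satisfies the condition, so $R\le W$. Since $\varepsilon n\ge W$, we have $(1-3\varepsilon)n\le Ws\le n-\ell$. In particular, training episodes have length at most $n$, and $n/s\le2W$.

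Levels lie in $[1,e^\lambda]$, while $(4Ws/(R\ell))^R\le(4/(\varepsilon R))^R\le e^{-\lambda}$. By Lemma 1, all $W$ windows are always played.

Let $\chi=2C\langle\mu,\eta\rangle/\varepsilon$. Lemma 2 with $K=4C/\varepsilon$ gives $\mathbb E\min\{1,2\chi\}\le\varepsilon$. Apply Lemma 8 after window $w$ to obtain $U_w$ and $\rho_w$. By adaptive submodularity, $U_w\le\min\{1,\langle\rho_w,\gamma_w\rangle\}$. Both $\rho_w$ and $q_w$ are at most $C\mu$. Applying (7) with $\delta=\varepsilon$, then Lemma 9, then (7) again, we get
$$\langle\rho_w,u_w\rangle\ge U_w-\varepsilon-\chi,\qquad\langle q_w,u_w\rangle\ge U_w-3\varepsilon-\chi,\qquad\langle q_w,\gamma_w\rangle\ge U_w-4\varepsilon-2\chi.$$
Each step uses $(1-\varepsilon)y\ge y-\varepsilon$ for $y\le1$. Because $\langle q_w,\gamma_w\rangle\ge0$ and $U_w\le1$, we may replace $2\chi$ by $\min\{1,2\chi\}$.

Window $w$ is played with $q_{w-1}$. Let $\tau_w=\log(Z_{w-1}/Z_w)\ge0$, so that $\sum_w\tau_w\le\lambda$. By (2), $q_{w-1}\ge e^{-\tau_w}q_w$. Hence
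$$\langle q_{w-1},\gamma_w\rangle\ge\min\{1,\langle q_w,\gamma_w\rangle\}-\tau_w\ge U_w-4\varepsilon-\min\{1,2\chi\}-\tau_w.$$
Let $v_w$ be the expected reward after window $w$, and let $b=s/n\le1/W\le\varepsilon$. Lemma 8 gives
$$v_w-v_{w-1}=b\,\mathbb E\langle q_{w-1},\gamma_w\rangle\ge b\,(V^*-v_w-5\varepsilon-\mathbb E\tau_w).$$
Unrolling this recursion from $v_0=0$ yields
$$V^*-v_W\le(1+b)^{-W}V^*+5\varepsilon+\lambda/W\le(1+b)^{-W}V^*+6\varepsilon.$$
Finally, $W\log(1+b)\ge Wb(1-b)\ge1-4\varepsilon$, and $e^{-1+4\varepsilon}\le1/e+2\varepsilon$ for $\varepsilon\le1/20$. This proves the first claim.

For unknown $r$, keep $W$, $s$ and the formula for $N$, and take $R=W$ and $\ell=2s$. Every block then plays exactly one window. Replay accepts the first $s$ proposals and reads no others, so training episodes can stop there. Every label $Y$ is an observed increment, and the same analysis applies. □

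*Proof of Theorem 4.* We use the rule
$$B_u=\{a:u(a)\ge\tfrac1{16}\},\qquad Z_u=2\mu(B_u)+\tfrac1C,\qquad Z_uq_u=\mu\mathbb 1_{B_u}+\big(\mu(B_u)+\tfrac1C\big)\mu.$$
It satisfies (2) with $\xi=1/2$, and $Z_0\le3$. Set $W=\lceil\log C\rceil\ge R$, $\ell=\lceil m/2\rceil$ and $s=\lfloor\alpha n/(16W)\rfloor$. Since $\alpha\ge C^{-1/2}$, $W\le2\sqrt C$ and $n\ge64C$, we have $\alpha n/32\le Ws\le\alpha n/16$. Thus $Ws+\ell\le m$.

The output policy runs Algorithm 1 and then takes $\lfloor n/2\rfloor$ more independent actions from its last distribution $q_w$. By Lemma 2 with $K=128C$, some $N=O(\alpha^{-1}CRW^2\log|\mathcal G|)$ ensures that the event $C\langle\mu,\eta\rangle\le1/128$ has probability at least $7/8$. This gives the stated number of episodes.

Let $G$ be the sum, over all steps, of $\langle q,\Delta(\cdot\mid h)\rangle$ for the distribution $q$ and history $h$ at that step. Then $\mathbb EG=\mathbb EV(\hat\pi)$. Apply Lemma 8 at the final history $\bar h$. We show that on the event above,
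$$U\le\tfrac14+12000\,G/\alpha.\tag{8}$$
Write $B_j=B_{u_j}$.

*Case 1: $Z_w\le3/(\alpha C)$.* Outside $B_w$, (7) with $\delta=1$ gives $n\Delta(\cdot\mid\bar h)\le\gamma_w\le\frac18+2\eta$. These actions contribute at most $\frac18+\frac1{64}\le\frac14$ to $n\langle\rho,\Delta(\cdot\mid\bar h)\rangle$. On $B_w$, we have $\rho\le C\mu\le CZ_wq_w\le3q_w/\alpha$. The last $\lfloor n/2\rfloor$ steps give $G\ge\frac n3\langle q_w,\Delta(\cdot\mid\bar h)\rangle$. Hence $U\le\frac14+9G/\alpha$.

*Case 2: $Z_w>3/(\alpha C)$.* Let $M=m/n$. By (4), $\alpha^{R+1}\le R^{R+1}M^R/C$, so
$$\Big(\frac{4Ws}{R\ell}\Big)^R\le\Big(\frac\alpha{2RM}\Big)^R\le\frac R{2^R\alpha C}<\frac{Z_w}{Z_0}.$$
Lemma 1 implies $w=W$. Every $Z_j$ exceeds $3/C$, so $\mu(B_j)\ge1/C$ and $\mu(B_j)\ge Z_j/3$. By (7),
$$\langle\mu\mathbb 1_{B_j},\gamma_j\rangle\ge\frac{\mu(B_j)}{32}-\frac1{128C}\ge\frac{3\mu(B_j)}{128}\ge\frac{Z_j}{128}.$$
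Also $q_{j-1}\ge\mu\mathbb 1_{B_j}/Z_{j-1}$, because $B_j\subseteq B_{j-1}$. The AM–GM inequality and $Z_W/Z_0\ge1/C$ now give
$$G\ge\frac s{128n}\sum_{j=1}^W\frac{Z_j}{Z_{j-1}}\ge\frac{Ws}{128n}\,C^{-1/W}\ge\frac\alpha{4096e}\ge\frac\alpha{12000}.$$
Since $U\le1$, (8) follows.

Taking expectations and using Lemma 8,
$$\tfrac12\le V^*\le\mathbb EG+\tfrac18+\tfrac14+12000\,\mathbb EG/\alpha.$$
Therefore $\mathbb EG\ge\alpha/96008\ge10^{-5}\alpha$. □

### A.3 Lower Bounds

*Proof of Theorem 5.* We may assume $80\alpha<1$, since otherwise the claim is trivial. Let $M=m/n$ and $\kappa=(M^R/C)^{1/(R+1)}\ge C^{-1/2}$, so that $\alpha=R\kappa$. Set $L=R+1$ and $\sigma=\lceil12\kappa n\rceil$. Then $\sigma\le13\kappa n\le n$. Take $|\mathcal A|=Cn$ and $\mu$ uniform, so that every policy satisfies (1).

*The hidden chain.* Draw $\mathcal A=B_0\supseteq B_1\supseteq\dots\supseteq B_L$ once, before training. Each element of $B_{j-1}$ enters $B_j$ independently with probability $p_j$, where $p_j=\sigma/(6m)$ for $j\le R$ and $p_L=\sigma/(6n)$. Then $|B_L|$ is binomial with mean at least $Cn(2\kappa)^{R+1}M^{-R}\ge4n$. Hence $|B_L|\ge n$ with probability at least $1/2$. Define
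$$f(S)=\min\Big\{n,\ \min_{0\le j\le L}\big(\sigma j+|S\cap B_j|\big)\Big\}.$$
This function is monotone, and $f(\emptyset)=0$. To check submodularity, treat $n$ as one more term, with $B_{L+1}=\emptyset$. If indices $i\le j$ attain the minima for $S$ and $S'$ respectively, then
$$|S\cap B_i|+|S'\cap B_j|\ge|S\cap S'\cap B_i|+|(S\cup S')\cap B_j|.$$
Thus $f(S)+f(S')\ge f(S\cap S')+f(S\cup S')$. Any $n$ elements of $B_L$ have value $n$.

*Observations.* We use the secret sharing of Shamir (1979). Identify the actions with distinct nonzero elements of a finite field $\mathbb F$. In each episode and for each $1\le j\le L$, draw a fresh uniform polynomial $Q_j$ of degree less than $\sigma$, with coefficients in $\mathbb F^{\mathcal A}$. The observation $\phi(a)$ has $L$ layers, and layer $j$ consists of:

- a *share*, equal to $Q_j(a)$ if $a\in B_{j-1}$ and to a fresh uniform vector otherwise;
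- a *masked bit*, equal to the $a$-th coordinate of $Q_j(0)$ plus $\mathbb 1\{a\in B_j\}$.

The values of $Q_j$ at any $\sigma$ distinct points are independent and uniform. So if $|S\cap B_{j-1}|<\sigma$, layer $j$ of the observations on $S$ is uniform noise, independent of the other layers.

*The reward.* Let $S$ be the set of actions in a history $h$. We can compute $f(S)$ from $h$ without knowing the chain. Start with $S\cap B_0=S$. If $S\cap B_{j-1}$ is known and has at least $\sigma$ elements, interpolation recovers $Q_j$ and hence $S\cap B_j$. If this process stops at some $k<L$ with $|S\cap B_k|<\sigma$, then the terms of $f$ with $k<j\le L$ exceed term $k$ and are not needed.

Therefore $r(h)=f(S)/n$ is a single known function for all chains. The gain is $\Delta(a\mid h)=(f(S\cup\{a\})-f(S))/n$, so adaptive submodularity holds. Let $\mathcal G$ contain the gain function of every chain. Then $|\mathcal G|\le(R+2)^{Cn}$.

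*One set per round.* Treat a test episode of $\hat\pi$ as round $L$. Say that an episode in round $k$ *overflows* if it takes $\sigma$ distinct actions from $B_k$. Consider an ideal experiment in which, during round $k$, all layers $j>k$ are replaced by uniform noise. For each chain, every full transcript without an overflow has the same probability in the real and ideal experiments. The probability of an overflow is therefore also the same.

In the ideal experiment, the transcript before round $k$ is independent of $B_k$ given $B_1,\dots,B_{k-1}$. Condition on these sets and that transcript, and consider one episode of round $k$. Its observations depend on $B_k$ only through the membership of its own actions. So each new action lies in $B_k$ with conditional probability at most $p_k$. For $k\le R$, the episode overflows with probability at most
$$\binom m\sigma p_k^\sigma\le(e/6)^\sigma\le2^{-\sigma}.$$
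The same bound holds for the test episode, with $n$ in place of $m$.

Without an overflow, the test reward is at most $(\sigma L+\sigma)/n\le13(R+2)\kappa\le39\alpha$. The probability of any overflow is at most
$$(T+1)2^{-\sigma}\le2\cdot2^{-11n/\sqrt C}\le C^{-1/2}\le\alpha.$$
The value averaged over chains is thus at most $40\alpha$. Chains with $|B_L|\ge n$ have probability at least $1/2$, so one of them has $\mathbb EV(\hat\pi)\le80\alpha$. For this chain, $V^*=1$. □

*Proof of Theorem 6.* Let $x$ be uniform on $\{1,\dots,d\}$. Split $Cn$ actions into $C$ groups of size $n$, and let $\mu$ be uniform. Each context $x$ has a hidden group $\theta_x$, chosen uniformly and independently. Actions in that group return $1$ independently with probability $1/n$, and all other observations are $0$. The reward is $1$ if the history contains a $1$, and $0$ otherwise.

The gain is $1/n$ for an untried action of group $\theta_x$ before any $1$ is seen, and zero otherwise. So the problem is adaptive submodular, there are $C^d$ gain functions, and $V^*=1-(1-1/n)^n\ge1-1/e$.

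Fix a test context $x$, and consider the experiment in which all observations at $x$ are reported as $0$. It agrees with the real experiment until the first $1$ at $x$, and its actions are independent of $\theta_x$. In expectation, it takes at most $n(1+T/d)$ actions at $x$ during training and testing. Each new action would have returned $1$ with probability $1/(Cn)$. A union bound shows that the test reward has mean at most $(1+T/d)/C$. Average over $x$, and choose $\theta$ with value at most the average. □

*Proof of Theorem 7.* The actions are the non-root nodes of a complete $C$-ary tree of depth $n$. A root-to-leaf path is drawn uniformly before training. An action returns $1$ if it lies on the path and $0$ otherwise, and $r(h)$ is the number of ones divided by $n$. This reward is additive, its optimal value is $1$, and there are $C^n$ gain functions.

Starting at the root, follow children observed to be $1$ for as long as possible. Let $\pi_0(\cdot\mid h)$ be uniform on the children of the node reached. One of them is an untried path node, which is a greedy action. If a leaf is reached, all gains are zero and $\pi_0$ takes a fixed action. This policy does not depend on the hidden path.

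Let $\sigma=\lceil6n/C\rceil\le7n/C$. We may assume $(R+1)\sigma\le n$, since otherwise the bound is trivial. Treat the test episode as round $R+1$. An episode in round $k$ *overflows* if it takes the path node at depth $k\sigma$ or one of its descendants. In the ideal experiment, all nodes of depth at least $k\sigma$ return $0$ during round $k$. The two experiments agree until an overflow.

In the ideal experiment, the transcript before round $k$ depends on the path only through its first $(k-1)\sigma$ nodes. Fix these nodes and all of the learner's randomness. The next $\sigma$ nodes are uniform over $C^\sigma$ continuations.

Suppose a given episode of round $k$ overflows. List the time of its first overflow and the earlier times at which it discovered a new node of the continuation. This is a set of at most $\sigma$ times, and it determines the continuation, because the episode can be simulated from it. There are at most $(en/\sigma)^\sigma$ such sets. The overflow probability is therefore at most $(en/(\sigma C))^\sigma\le2^{-\sigma}$.

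Without an overflow, the test reward is at most $(R+1)\sigma/n$. The value averaged over paths is thus at most
$$7(R+1)/C+(T+1)2^{-6n/C}\le8(R+1)/C,$$
and some path has value at most this average. □
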